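# Episode Frequencies Determine the Source: A Completeness Theorem for Nonoverlapping Occurrences

Claude

*Autonomous unpublished manuscript*

**Abstract**—The nonoverlapping frequency of a serial episode ignores the gaps between the events of an occurrence. This paper asks what information about the data source is lost as a result. We prove that none is: two stationary sources over a finite alphabet are equal whenever every episode has the same limiting frequency under both. No Markov, mixing, or ergodicity assumption is needed. It follows that every contiguous block count, and the exact log-likelihood of every positive or episode generating Hidden Markov Model (HMM), is a finite linear combination of episode frequencies up to an arbitrarily small error per event, uniformly over all data. We also show that an infinite sequence is normal exactly when every $N$-node episode has limiting frequency $1/(NM)$, where $M$ is the alphabet size, and that $2D+1$ fixed episodes identify all irreducible HMMs of a given size, where $D$ is the number of free parameters.

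**Index Terms**—Temporal data mining, frequent episodes, nonoverlapping occurrences, Hidden Markov Models, identifiability, normal sequences.

## 1 Introduction

A long event stream is commonly summarized either by a table of pattern counts or by a fitted stochastic model. Counts are cheap to collect, while a model describes the whole distribution of the data. It is therefore useful to know how much of the distribution a given kind of count retains.

Serial episodes were introduced in [1], where they are counted in sliding windows. For that count the question is easy, since windows of $N$ consecutive events reveal the distribution of blocks of length $N$. Laxman, Sastry, and Unnikrishnan [2] removed the windows and counted nonoverlapping occurrences. They showed that this frequency governs the probability of the best state sequence in a special kind of HMM, the Episode Generating HMM (EGH). They also derived the significance threshold $T/(NM)$ for $N$-node episodes in data of length $T$ over $M$ symbols. Later work gave faster counting algorithms [3], mixtures of EGHs [4], and significance tests for more general episodes [5].

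Subsequence statistics have also been analyzed under prescribed sources. Examples are window counts [6], total numbers of occurrences [7], and longest common subsequences with a periodic word [8]. These studies go from the source to the statistic. Results in the opposite direction, such as the identifiability of HMMs [9], [10], start from the distribution of contiguous blocks.

This paper takes up the inverse problem for the frequency of [2]: can two different sources give the same frequency to every episode? One might expect so. The counting automaton ignores every event except the one it is waiting for, it never learns whether two accepted events were adjacent, and only its total count is reported. We prove that the frequencies nevertheless determine every stationary source. We know of no earlier treatment of this question, even for HMMs.

We then draw several consequences. Exact log-likelihoods of HMMs can be approximated linearly by episode frequencies, without the best-state-sequence assumption of [2]. The threshold $T/(NM)$ characterizes normal sequences. Finally, the number of episodes needed to identify an HMM is determined to within a factor of about two.

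Section 2 defines episode rates. Section 3 extracts certain conditional expectations from them by means of random episodes. Section 4 proves the main theorem, Section 5 develops its consequences, and Section 6 concludes.

## 2 Episode Rates of Stationary Sources

Let $\mathcal A$ be a set of $M\ge2$ symbols, or event types. An *episode* $\alpha=(A_1\to\cdots\to A_N)$ is identified with the nonempty word $A_1\cdots A_N$. Symbols may repeat, and $|\alpha|=N$. The *frequency* $f_\alpha(\mathbf o)$ in an event sequence $\mathbf o$ is the maximum number of nonoverlapping occurrences [2]. Equivalently, it is the largest $k$ for which $\alpha^k$ is a subsequence of $\mathbf o$. At most one of these occurrences straddles a given cut, so

$$f_\alpha(\mathbf o)+f_\alpha(\mathbf o')\le f_\alpha(\mathbf o\mathbf o')\le f_\alpha(\mathbf o)+f_\alpha(\mathbf o')+1. \tag{1}$$

A *source* is a probability measure $\mu$ on $\mathcal A^{\mathbb Z}$ that is invariant under the shift $(\sigma x)_t=x_{t+1}$. We write $x(s,t]=x_{s+1}\cdots x_t$, and $\mu(u)$ for the probability of a contiguous block $u$. The sources form a compact convex set under convergence of block probabilities.

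**Definition 1.** *The **rate** of $\alpha$ under $\mu$ is $r_\alpha(\mu)=\lim_{L\to\infty}E_\mu f_\alpha(x(0,L])/L$.*

By (1) and Fekete's lemma, the limit exists and, for every $L$,

$$\frac{E_\mu f_\alpha(x(0,L])}{L}\le r_\alpha(\mu)\le\frac{E_\mu f_\alpha(x(0,L])+1}{L}. \tag{2}$$

Thus $r_\alpha$ is a continuous affine function of $\mu$. Also, $r_\alpha\le1/|\alpha|$, and $r_a(\mu)=\mu(a)$ for a symbol $a$. If $\mu$ is ergodic, Kingman's theorem gives $f_\alpha(x(0,T])/T\to r_\alpha(\mu)$ almost surely. In that case, $r_\alpha(\mu)>0$ exactly when every symbol of $\alpha$ has positive probability.

The *waiting time* $\tau_w(x)$ of a word $w$ is the least $t\ge0$ such that $w$ is a subsequence of $x(0,t]$. The next two lemmas relate rates to waiting times.

**Lemma 1.** *Let $\alpha_n$ be random episodes, independent of $x\sim\mu$, with $|\alpha_n|\ge n$. If $\tau_{\alpha_n}/n$ converges in probability to a finite constant $v$, then $n\,\mathbb E\,r_{\alpha_n}(\mu)\to1/v$.*

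**Proof.** Put $L=\lfloor nv'\rfloor$ with $v'>0$. The count $f_{\alpha_n}(x(0,L])$ is at most $v'$, and it is positive exactly when $\tau_{\alpha_n}\le L$. By (2),

$$\frac nL\,\mathbb P(\tau_{\alpha_n}\le L)\le n\,\mathbb E\,r_{\alpha_n}(\mu)\le\frac nL\bigl(1+v'\,\mathbb P(\tau_{\alpha_n}\le L)\bigr).$$

The left side tends to $1/v'$ if $v'>v$, and the right side tends to $1/v'$ if $v'<v$. Now let $v'\to v$. □

**Lemma 2.** *Let $\mu$ be ergodic, let $\beta_1,\dots,\beta_k$ have positive rates, and let $p_1,\dots,p_k$ be positive integers. For $\alpha_n=\beta_1^{np_1}\cdots\beta_k^{np_k}$,*

$$n\,r_{\alpha_n}(\mu)\longrightarrow\Bigl(\sum_i p_i/r_{\beta_i}(\mu)\Bigr)^{-1}. \tag{3}$$

**Proof.** By (1), almost surely $f_{\beta_i}(x(s,t])=r_{\beta_i}(\mu)(t-s)+o(t)$, uniformly in $0\le s\le t$. Let $s_i$ be the waiting time of $\beta_1^{np_1}\cdots\beta_i^{np_i}$, with $s_0=0$. Then

$$np_i=f_{\beta_i}(x(s_{i-1},s_i])=r_{\beta_i}(\mu)(s_i-s_{i-1})+o(s_k).$$

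Dividing by $r_{\beta_i}(\mu)$ and summing gives $s_k/n\to\sum_ip_i/r_{\beta_i}(\mu)$, and Lemma 1 applies. □

## 3 Random Episodes

Our plan is to insert a word $w$ at rare places in a long random episode and observe the resulting delay. Waiting times can have infinite mean, so we measure the delay with a modified clock under which they are bounded.

In this section, sources are ergodic and give positive probability to every symbol. Identities between functions hold almost everywhere. Define

$$\chi_a(x)=\mathbf 1[x_0=a],\qquad S\phi(x)=\phi(\sigma x),\qquad J_w\phi(x)=\phi(\sigma^{\tau_w(x)}x).$$

Thus $S$ advances by one event, while $J_a$ jumps to the next occurrence of $a$. We have $J_{vw}=J_vJ_w$, and the empty word gives the identity.

### 3.1 The Walk Driven by a Random Episode

Fix a nonempty word $w$ and $\delta\in[0,\frac12]$. Let $W_1,W_2,\dots$ be independent words, each equal to $w$ with probability $\delta$ and to a uniformly chosen symbol otherwise. Given $x$, they drive a walk on $\mathbb Z$ by

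$$t_{n+1}=t_n+\tau_{W_{n+1}}(\sigma^{t_n}x).$$

Each step has length one with probability at least $1/(2M)$. Let $q_\delta^R(x)$ be the probability that the walk started at $-R$ visits $0$, and put $q_\delta=\limsup_Rq^R_\delta$. The function $q_0$ does not depend on $w$. We use the standard device of viewing the environment from the walker [11].

**Lemma 3.** *For almost every $x$, $q^R_\delta(x)\to q_\delta(x)$ uniformly in $\delta$, and the limit is positive and continuous in $\delta$. The probability measure proportional to $q_\delta\mu$ is invariant and ergodic for the Markov chain $X_n=\sigma^{t_n}x$.*

**Proof.** Choose a block $u$ with $\mu(u)>0$ that contains $w$ and every symbol as subsequences. Put $\kappa=(2M)^{-|u|}$. No step can pass over a whole occurrence of $u$. Hence, from any position not beyond the right end of an occurrence, the walk visits that end with probability at least $\kappa$.

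Suppose $x(-R,0]$ contains $k$ disjoint occurrences of $u$, and let $R'\ge R$. By the strong Markov property, independent walks from $-R$ and $-R'$ share one of the $k$ right ends with probability at least $1-(1-\kappa^2)^k$. Couple the walks by always moving the one behind, and moving them together once they meet. This gives

$$|q^R_\delta-q^{R'}_\delta|\le(1-\kappa^2)^k.$$

Almost surely $k\to\infty$ with $R$, which proves uniform convergence. Each $q^R_\delta(x)$ is a polynomial in $\delta$, so the limit is continuous. It is positive because an occurrence of $u$ ending at $-j\le0$ gives $q_\delta\ge\kappa(2M)^{-j}$.

Let $p_j(x)$ be the probability that a step from $0$ has length $j$. Decompose a visit to $0$ according to the preceding position and let $R\to\infty$. Only finitely many positions can step to $0$, so

$$q_\delta(x)=\sum_{j\ge1}q_\delta(\sigma^{-j}x)\,p_j(\sigma^{-j}x). \tag{4}$$

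Since $\mu$ is shift invariant, (4) says that $q_\delta\mu$ is invariant for the chain. This measure is equivalent to $\mu$, and $p_1>0$. Hence every invariant set of the chain is shift invariant up to a null set, and so is trivial. □

### 3.2 A Clock with Bounded Waiting Times

Let $\omega(x)=q_0(x^{\rm rev})$, where $x^{\rm rev}_t=x_{-t}$. Lemma 3 applies to the reversed source, so $0<\omega\le1$. We regard $S^t\omega$ as the duration of the $t$th event. The waiting time of $w$ on this clock is

$$h_w=\sum_{t=1}^{\tau_w}S^t\omega .$$

Consider the backward walk that starts at $R\ge1$ and repeatedly jumps to the previous occurrence of a uniform symbol. The probability that it visits $t$ tends to $S^t\omega$ as $R\to\infty$. It makes exactly one jump from a positive to a nonpositive position. A jump from $t\ge1$ with symbol $a$ is of this kind exactly when $t\le\tau_a$. Summing over $t$ and $a$ and letting $R\to\infty$ gives

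$$\frac1M\sum_{a\in\mathcal A}h_a=1. \tag{5}$$

Directly from the definition, for every word $w$ and symbol $b$,

$$h_{wb}=h_w+J_wh_b,\qquad h_b=S\bigl(\omega+(1-\chi_b)h_b\bigr). \tag{6}$$

In particular, $0\le h_w\le M|w|$.

**Lemma 4.** *Suppose $\mu_1$ and $\mu_2$ have the same rates for all episodes, and let $E_i$ denote expectation under $\mu_i$. Then, for all symbols $a,b$ and every word $w$, possibly empty,*

$$E_1[\chi_aJ_wh_b]=E_2[\chi_aJ_wh_b]. \tag{7}$$

**Proof.** Run the walk of Section 3.1, for a nonempty word $w$, from $t_0=0$. Then $t_n=\tau_{W_1\cdots W_n}$ and

$$\sum_{t=1}^{t_n}S^t\omega(x)=\sum_{j=0}^{n-1}h_{W_{j+1}}(X_j).$$

Under $\mu_i$, the left side is $t_n(E_i\omega+o(1))$ almost surely. By (5), the $j$th term on the right has conditional mean $1-\delta+\delta h_w(X_j)$, given $x,W_1,\dots,W_j$. The strong law for bounded martingale differences and the ergodic theorem for $X_n$ give, almost surely,

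$$\frac{t_n}{n}\longrightarrow\frac1{E_i\omega}\Bigl(1-\delta+\delta\,\frac{E_i[q_\delta h_w]}{E_iq_\delta}\Bigr). \tag{8}$$

By Lemma 1, this limit is the same for $i=1,2$. Taking $\delta=0$ gives $E_1\omega=E_2\omega$. Hence $E_i[q_\delta h_w]/E_iq_\delta$ is independent of $i$ for $\delta>0$, and also for $\delta=0$ by bounded convergence. The first identity in (6) now shows that $E_i[q_0J_wh_b]/E_iq_0$ is independent of $i$ for every word $w$.

Replace $w$ by $a^jw$ and average over $1\le j\le n$. For bounded $\phi$, the function $\frac1n\sum_{j=1}^nJ_a^j\phi$ is the average of $\phi$ over the next $n$ occurrences of $a$. It converges boundedly to $E_i[\chi_a\phi]/\mu_i(a)$. Taking $\phi=J_wh_b$ and using $\mu_1(a)=\mu_2(a)$ proves (7). □

## 4 Recovering the Source from Its Rates

Lemma 4 concerns the jump operators $J_a$, whereas block probabilities are expressed through $S$. We now pass from the former to the latter.

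### 4.1 From Jumps to Single Steps

Formally, $\sum_a\sum_{n\ge1}J_a^n=\sum_{n\ge1}S^n$, because both sides visit every future position once. These series diverge, so we work with a damped linear system suggested by this identity. The essential fact about it is the uniform bound (12). All norms below are $L^\infty$ norms.

**Lemma 5.** *Let $\bar\mu$ be a source under which every symbol occurs infinitely often almost surely. Let $U\subseteq L^\infty(\bar\mu)$ be a closed subspace with $J_aU\subseteq U$ for all $a$. For every $\phi\in U$ and $\epsilon>0$, there are $Y_a\in U$ such that*

$$(1+\epsilon)Y_a+J_a\sum_{b\ne a}Y_b=J_a\phi\qquad(a\in\mathcal A). \tag{9}$$

*With $Z=\sum_aY_a$, they satisfy*

$$Z=S\phi-\sum_a(S\chi_a)\,\epsilon Y_a, \tag{10}$$

$$Y_a-SY_a=(S\chi_a)(Z-SZ), \tag{11}$$

$$\|\epsilon Y_a\|\le M\|\phi\|. \tag{12}$$

**Proof.** We first derive (10)–(12) for any bounded solution of (9) with any bounded $\phi$. Since $Y_b$ is in the range of $J_b$, we have $Y_b=SY_b$ on $\{x_1\ne b\}$. This gives (11). On $\{x_1=a\}$, the operator $J_a$ acts as $S$, so (9) becomes $Z+\epsilon Y_a=S\phi$. This is (10).

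For $B\subseteq\mathcal A$, put $Y_B=\sum_{b\in B}Y_b$. Let $m_k=\max_{|B|=k}\|Y_B\|$, so that $m_0=0$. On $\{x_1=a\}$ with $a\in B$, (10) reads

$$(1+\epsilon)Y_B=S\phi-Y_{\mathcal A\setminus B}+\epsilon Y_{B\setminus\{a\}}.$$

On $\{x_1\notin B\}$, we have $Y_B=SY_B$, so we may shift until the next symbol lies in $B$. Therefore,

$$(1+\epsilon)m_k\le\|\phi\|+m_{M-k}+\epsilon m_{k-1}\qquad(1\le k\le M). \tag{13}$$

The function $\gamma(k)=k(M+\epsilon-k)$ vanishes at $0$, is positive for $1\le k\le M$, and satisfies

$$(1+\epsilon)\gamma(k)-\gamma(M-k)-\epsilon\gamma(k-1)=\epsilon(1+\epsilon).$$

Let $\xi=\max_{1\le k\le M}m_k/\gamma(k)$. Applying (13) at a maximizing $k$ gives $\xi\epsilon(1+\epsilon)\le\|\phi\|$. Hence $m_1\le\xi(M-1+\epsilon)\le M\|\phi\|/\epsilon$, which is (12).

It remains to solve (9) within $U$. Let $\mathcal L_\epsilon$ be the operator on $U^M$ given by the left side of (9), with the maximum norm on $U^M$. If $\mathcal L_\epsilon V=G$, then $V-G/(1+\epsilon)$ solves (9) with

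$$\phi=-\frac1{1+\epsilon}\sum_b(1-\chi_b)G_b .$$

By (12), $\|V\|\le(1+M^2/\epsilon)\|G\|$. For $\epsilon\ge M$, a Neumann series inverts $\mathcal L_\epsilon$. Moreover, $\mathcal L_{\epsilon'}-\mathcal L_\epsilon=(\epsilon'-\epsilon)I$, so invertibility at $\epsilon$ implies invertibility at $\epsilon'$ whenever $|\epsilon'-\epsilon|<(1+M^2/\epsilon)^{-1}$. Every positive value is reached in finitely many such steps. □

### 4.2 The Class of Ergodic Sources

**Theorem 1.** *Two ergodic sources with the same rates for all episodes are equal.*

**Proof.** The sources $\mu_1,\mu_2$ have the same symbol probabilities. Discard the symbols of probability zero. If only one remains, there is nothing to prove. Otherwise, put $\bar\mu=(\mu_1+\mu_2)/2$ and

$$U=\{\phi\in L^\infty(\bar\mu):E_1[\chi_aJ_w\phi]=E_2[\chi_aJ_w\phi]\text{ for all symbols }a\text{ and words }w\}.$$

Each side of a defining condition integrates $\phi$ against a finite measure that is absolutely continuous with respect to $\bar\mu$. Thus $U$ is weak\* closed. It contains $1$ and, by Lemma 4, every $h_b$. It is invariant under every $J_b$. It is also invariant under multiplication by $\chi_b$, since $\chi_aJ_w(\chi_b\phi)$ equals $\chi_aJ_w\phi$ if $aw$ ends in $b$, and is zero otherwise. Taking $w$ empty and summing over $a$ shows that $E_1=E_2$ on $U$.

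We will show that $U'=\{\phi\in U:S\phi\in U\}$ is all of $U$. For $c\in\mathbb R^{\mathcal A}$, write $c\cdot\chi=\sum_ac_a\chi_a\in U$. Define

$$\partial\phi=\bigl(E_1[\chi_a(\phi-S\phi)]\bigr)_{a\in\mathcal A}.$$

*Step 1: For each $\phi\in U$, there is a $c$ such that $\phi-c\cdot\chi\in U'$ and $\partial(\phi-c\cdot\chi)=0$.*

Take $Y_a$ and $Z$ from Lemma 5. By (12), along some sequence $\epsilon\to0$, each $\epsilon Y_a$ has a weak\* limit $C_a\in U$. By (10) and (12), $\|Z\|\le(M+1)\|\phi\|$. Multiplying (11) by $\epsilon$ and passing to the limit therefore gives $C_a=SC_a$. By ergodicity, $C_a$ is constant under each $\mu_i$. The two constants agree because $C_a\in U$. Call their common value $c_a$.

Put $\tilde\phi=\phi-c\cdot\chi$. By (10), $Z\to S\tilde\phi$ in the weak\* sense, so $S\tilde\phi\in U$. Taking expectations in (11) gives $E_1[(S\chi_a)(Z-SZ)]=0$. In the limit, this becomes $E_1[S(\chi_a(\tilde\phi-S\tilde\phi))]=0$. By stationarity, $\partial\tilde\phi=0$.

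*Step 2: Every $c\cdot\chi$ lies in $U'$.*

Let $\phi_b=(1-\chi_b)h_b\in U$. By (6),

$$S\phi_b=h_b-S\omega,\qquad\phi_b-S\phi_b=S\omega-\chi_bh_b .$$

Taking expectations in the second identity gives $E_1[\chi_bh_b]=E_1\omega$. For $\psi=\phi_{b'}-\phi_b$, it follows that

$$S\psi=h_{b'}-h_b\in U,\qquad\partial\psi=(E_1\omega)(e_b-e_{b'}),$$

where the $e_b$ are the coordinate vectors. Thus $\psi\in U'$. Applying Step 1 to $\psi$ and subtracting yields a $c$ with $c\cdot\chi\in U'$ and $\partial(c\cdot\chi)=(E_1\omega)(e_b-e_{b'})$.

Consider the linear map $c\mapsto\partial(c\cdot\chi)$ on the space $\{c:c\cdot\chi\in U'\}$. Since $E_1\omega>0$, its rank is at least $M-1$. Its kernel contains $(1,\dots,1)$. The space therefore has dimension $M$, as claimed.

The two steps give $SU\subseteq U$. Hence $U$ contains every block indicator $\chi_{u_1}S(\chi_{u_2}S(\cdots\chi_{u_k}))$. Since $E_1=E_2$ on $U$, the sources are equal. □

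### 4.3 The Full Correspondence between Rates and Sources

Rates are affine in the source, while the right side of (3) is nonlinear in the rates. We use this to recover the ergodic decomposition.

**Theorem 2.** *Any two sources with the same rates for all episodes are equal.*

**Proof.** Write each source as a mixture of ergodic sources, and let $\lambda$ be the difference of the two mixing measures. Then $\int r_\alpha\,d\lambda=0$ for every $\alpha$. We show that $\lambda=0$.

For $B\subseteq\mathcal A$, let $\mathcal E_B$ be the Borel set of ergodic sources whose symbols of positive probability are exactly those in $B$. Suppose $\lambda\ne0$, and choose $B$ maximal such that the restriction $\lambda_B$ of $\lambda$ to $\mathcal E_B$ is nonzero.

Let $\beta_1,\dots,\beta_k$ be episodes over $B$, the first $|B|$ of which are the symbols of $B$. The episodes $\alpha_n$ of Lemma 2 have rate zero on $\mathcal E_{B'}$ unless $B'\supseteq B$. By maximality, $\int r_{\alpha_n}d\lambda_B=0$. Put $y_i=1/r_{\beta_i}$, a finite function on $\mathcal E_B$ with $y_i\ge1$. Since $nr_{\alpha_n}\le1$, (3) and bounded convergence give

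$$\int\frac{d\lambda_B}{\sum_ip_iy_i}=0 \tag{14}$$

for positive integers $p_i$. By homogeneity and continuity, (14) holds for all positive real $p_i$.

Let $|y|=\sum_iy_i$ and $\hat y=y/|y|$. Substituting $p_i=1-s_i$ with $\max_i|s_i|<1$ gives

$$\sum_{j\ge0}\int(s\cdot\hat y)^j\,|y|^{-1}d\lambda_B=0.$$

Hence all moments of $\hat y$ under the finite signed measure $|y|^{-1}\lambda_B$ vanish. As $\hat y$ lies in a compact simplex, the image of this measure under $\hat y$ is zero.

Symbol probabilities sum to one, so $|y|=\sum_{i\le|B|}1/\hat y_i$. For a bounded Borel set $K$, the function $|y|\mathbf 1[y\in K]$ is therefore a bounded Borel function of $\hat y$. Integrating it gives $\lambda_B(y\in K)=0$.

Since the list of episodes was arbitrary, the image of $\lambda_B$ under the map $\rho\mapsto(r_\beta(\rho))_\beta$, with $\beta$ ranging over all episodes over $B$, is zero. By Theorem 1, this map is injective on $\mathcal E_B$. An injective Borel map between standard Borel spaces sends Borel sets to Borel sets [12, Section 15.A]. Hence $\lambda_B=0$, a contradiction. □

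## 5 Consequences of the Rate-Source Correspondence

### 5.1 Block Counts and Likelihoods

Theorem 2 has a counterpart for individual event sequences, with no assumption on how they were generated.

**Definition 2.** *A real function $F$ of event sequences is **nearly additive** if $|F(\mathbf o\mathbf o')-F(\mathbf o)-F(\mathbf o')|\le g(|\mathbf o'|)$ for all $\mathbf o,\mathbf o'$, where $g(L)/L\to0$.*

An example is the number $n_u(\mathbf o)$ of contiguous occurrences of a block $u$.

**Theorem 3.** *Let $F$ be nearly additive and let $\epsilon>0$. There are finitely many episodes $\alpha_i$, real coefficients $c_i$, and a constant $C$ such that, for every $T$ and every $\mathbf o$ of length $T$,*

$$\Bigl|F(\mathbf o)-\sum_ic_if_{\alpha_i}(\mathbf o)\Bigr|\le\epsilon T+C. \tag{15}$$

**Proof.** We first claim that $\mu\mapsto\mu(u)$ is a uniform limit of linear combinations of rates. Otherwise, the Hahn–Banach and Riesz theorems give a signed measure on the compact set of sources that annihilates every $r_\alpha$ but not this function. Its total mass is zero, because $\sum_ar_a=1$. Normalize its positive and negative parts to probability measures. Their barycenters are two sources with equal rates and different values of $\mu(u)$, contradicting Theorem 2.

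Let $\mu_{\mathbf o}$ be the source obtained by repeating $\mathbf o$ periodically with a uniform phase. By (1) and direct counting,

$$|Tr_\alpha(\mu_{\mathbf o})-f_\alpha(\mathbf o)|\le1,\qquad|T\mu_{\mathbf o}(u)-n_u(\mathbf o)|\le|u|. \tag{16}$$

Applying the claim to $\mu_{\mathbf o}$ proves (15) for $F=n_u$.

For general $F$, fix $L$. Cut $\mathbf o$ into a prefix of length $j$, blocks of length $L$, and a shorter remainder. Apply Definition 2 at each cut, and average over $1\le j\le L$. This gives

$$\Bigl|F(\mathbf o)-\frac1L\sum_{|u|=L}F(u)n_u(\mathbf o)\Bigr|\le\frac{g(L)}LT+C_L,$$

with $C_L$ independent of $\mathbf o$. Choose $L$ with $g(L)/L<\epsilon/2$, and approximate each of the finitely many $n_u$ closely enough. □

The EGH of [2], for an episode $A_1\cdots A_N$ and a noise parameter $\eta$, can be described by a pointer that starts at $A_1$ and moves cyclically through the episode. At each step, with probability $\eta$, the model emits a uniform symbol. Otherwise, it emits the symbol under the pointer and advances the pointer.

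**Corollary 1.** *The approximation (15) holds for $F(\mathbf o)=\log P(\mathbf o\mid\Lambda)$ whenever $\Lambda$ is an HMM with positive initial, transition, and emission probabilities, or an EGH with $0<\eta<1$.*

**Proof.** Let $P_i(\mathbf o')$ be the probability that $\mathbf o'$ is emitted next, given the current state $i$. The ratio $P(\mathbf o\mathbf o'\mid\Lambda)/P(\mathbf o\mid\Lambda)$ is an average of the $P_i(\mathbf o')$, so it suffices to compare these with $P(\mathbf o'\mid\Lambda)$. If all initial and transition probabilities are at least $p>0$, they differ by a factor of at most $1/p$, and $g=\log(1/p)$ serves.

For an EGH, put $z=M(1-\eta)/\eta$ and $L=|\mathbf o'|$. With the pointer at $A_k$, the probability of $\mathbf o'$ is $(\eta/M)^LG_k$, where

$$G_k=\sum_{j\ge0}z^j\binom{\mathbf o'}{A_k\cdots A_{k+j-1}}.$$

Here indices are cyclic, and the binomial coefficient counts all occurrences as a subsequence. Deleting the first event of an occurrence gives $G_k\le1+zLG_{k+1}\le(1+zL)G_{k+1}$. Going around the cycle shows that $g(L)=N\log(1+zL)$ serves. □

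**Remark 1.** In [2], a single frequency gives the log-probability of the best state sequence of one EGH, up to a bounded error. Assumption A1 of that paper is then used to pass to the likelihood. Corollary 1 reaches the sum over all state sequences directly, at the cost of using several episodes.

### 5.2 Exact Recovery from Finitely Many Episodes

The term $\epsilon T$ in (15) can be removed only for the simplest blocks.

**Theorem 4.** *The rates of some finite set of episodes determine $\mu(u)$, over all sources, if and only if $|u|=1$ or $M=|u|=2$.*

**Proof.** Symbol probabilities are rates. For $\mathcal A=\{A,B\}$, we have $f_{AB}=n_{AB}$, so $r_A$, $r_B$, and $r_{AB}$ give all probabilities of blocks of length two.

Conversely, suppose a finite set determines $\mu(u)$, and add all single symbols to it. A signed invariant measure annihilated by these rates has mass zero, so it is a multiple of a difference of two sources with equal rates on the set. It therefore vanishes on $u$. By linear algebra, $\mu(u)=\sum_\alpha c_\alpha r_\alpha(\mu)$ for some constants $c_\alpha$ and all $\mu$.

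Take an iid source with symbol probabilities $p_a>0$. Then $r_\alpha=(\sum_an_a(\alpha)/p_a)^{-1}$. Making both sides homogeneous of degree one gives the identity of rational functions

$$\frac{p_{u_1}\cdots p_{u_{|u|}}}{(\sum_ap_a)^{|u|-1}}=\sum_\alpha\frac{c_\alpha}{\sum_an_a(\alpha)/p_a}. \tag{17}$$

If $\alpha$ has $k$ distinct symbols, clearing fractions in its term leaves a homogeneous denominator of degree $k-1$ in those $k$ variables, of degree at most one in each. Such a polynomial is divisible by $\sum_ap_a$ only if it is a constant multiple of it, which forces $k=M=2$. Thus the right side of (17) has no pole along $\sum_ap_a=0$ if $M\ge3$, and at most a simple pole if $M=2$. The left side has a pole of order $|u|-1$. □

### 5.3 The Frequency Threshold and Normal Sequences

An infinite sequence is *normal* if every block $u$ has limiting relative frequency $M^{-|u|}$. Normality has a classical characterization in terms of all finite-state gamblers [13]; see [14] for recent work with automata and matrix products. The next result needs only the totals reported by the cyclic automata that count episodes.

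**Theorem 5.** *An infinite sequence $o_1o_2\cdots$ has the limiting block frequencies of a source $\mu$ if and only if $f_\alpha(o_1\cdots o_T)/T\to r_\alpha(\mu)$ for every $\alpha$. In particular, it is normal if and only if, for all $N$ and all $N$-node episodes $\alpha$,*

$$f_\alpha(o_1\cdots o_T)=\frac T{NM}+o(T).$$

**Proof.** Let $\mu_T$ be the periodic source of the first $T$ symbols. By (16), the two conditions say that $\mu_T\to\mu$ and that $r_\alpha(\mu_T)\to r_\alpha(\mu)$ for all $\alpha$. The first implies the second by continuity. Under the second, every limit point of $\mu_T$ equals $\mu$ by Theorem 2, and compactness gives the first. The uniform iid source has $r_\alpha=1/(NM)$. □

**Remark 2.** Deviations below the threshold matter as much as those above it. Consider the chain that repeats its last symbol with probability $s\in(0,1)$ and otherwise draws a uniform symbol. The mean wait for $a$ is $M$ after an $a$, and $M/(1-s)$ after any other symbol. Thus $r_\alpha\le1/(NM)$ for every episode, although the source is not iid.

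### 5.4 Identifying HMMs from Few Episodes

Let $\mathcal H_d$ be the class of stationary $d$-state HMMs that have an irreducible transition matrix and can emit every symbol. It has $D=d(d+M-2)$ free parameters.

**Theorem 6.** *There is a set of at most $2D+1$ episodes, depending only on $d$ and $\mathcal A$, such that any two models in $\mathcal H_d$ with the same rates on this set generate the same source. No set of fewer than $D$ episodes has this property.*

The dimension count below follows Sontag's argument that $2r+1$ experiments identify an analytic system with $r$ parameters [15]. Theorem 1 and Lemma 2 supply the episodes that it needs.

**Proof.** Every model in $\mathcal H_d$ is ergodic, and all its rates are positive. First, any finite list of pairs of models with different sources can be separated by a single episode. Indeed, Theorem 1 gives an episode $\beta_i$ separating the $i$th pair. For each pair $(\mu,\mu')$ on the list, the linear form

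$$p\mapsto\sum_ip_i\bigl(1/r_{\beta_i}(\mu)-1/r_{\beta_i}(\mu')\bigr)$$

is then nonzero. Choose positive integers $p_i$ at which none of these forms vanishes, and take $n$ large in Lemma 2.

Next, divide $\mathcal H_d$ into finitely many cells according to which transition and emission probabilities are zero. We check that $r_\alpha$ is rational, with nonvanishing denominator, on each cell. Let $\bar P$ be the transition matrix and $b_i(a)$ the emission probabilities. Put

$$P_a=\bar P\operatorname{diag}(b_i(a)),\qquad R_a=(I-\bar P+P_a)^{-1}P_a,\qquad \mathbf t_a=(I-\bar P+P_a)^{-1}\mathbf 1 .$$

The inverses exist because $a$ is eventually emitted from any starting state. The matrix $R_a$ gives the hidden state at the next $a$, and $\mathbf t_a$ gives the mean wait. For $\alpha=A_1\cdots A_N$, the zero pattern of $R_{A_1}\cdots R_{A_N}$ is constant on a cell. Let $\nu$ be the stationary vector of a fixed closed communicating class of this matrix. It is rational, without poles on the cell. Starting in this class is an event of positive probability, so the law of large numbers gives

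$$1/r_\alpha=\nu\sum_{j=1}^NR_{A_1}\cdots R_{A_{j-1}}\mathbf t_{A_j},$$

as required.

We now choose episodes one at a time. Let $Z_j$ be the set of pairs of models with different sources that agree on the first $j$ episodes. For each pair of cells, take the Zariski closure in $\mathbb C^{2D}$ of the corresponding part of $Z_j$. Pick a point of that part in each of its finitely many irreducible components. Choose the next episode to separate all the pairs picked.

On each pair of cells, the numerator of the difference of its two rates vanishes on $Z_{j+1}$, but does not vanish identically on any component. The largest dimension of a component therefore falls by at least one. It is initially at most $2D$, so $Z_{2D+1}$ is empty.

For the lower bound, the source of a stationary $d$-state HMM determines its parameters up to a permutation of states, outside a proper algebraic subset of parameter space [9], [10, Section 6.1]. Hence there is an open ball of positive parameters on which distinct models have distinct sources. An identifying set of $k$ episodes maps this ball continuously and injectively into $\mathbb R^k$. By invariance of domain, $k\ge D$. □

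**Remark 3.** Suppose the data comes from a model in a known compact subset of $\mathcal H_d$. Count the episodes of Theorem 6 in one pass, and select the model in this subset whose rates are nearest to the values $f_\alpha/T$. By continuity and compactness, the selected source converges almost surely to the true one.

## 6 Conclusions

We have shown that the nonoverlapping frequencies of serial episodes are a complete invariant of a stationary source. The relation between episode counting and model learning, established in [2] for EGHs, thus extends to every stationary source over a finite alphabet. Block counts and HMM log-likelihoods can be approximated linearly by these frequencies, and an HMM of known size is identified by a number of episodes proportional to its number of parameters.

The results are qualitative. We have not bounded the lengths of the episodes in Theorems 3 and 6, or the sizes of the coefficients in (15), and so we make no claim about sample efficiency. In particular, we do not know whether episodes of length polynomial in $d$ and $M$ suffice to identify all $d$-state HMMs.
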